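# The Factor-Two Gap Of The 2D HP Linear Programs Survives Local Cuts And Exponential Branching On Positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr, Hart and Newman gave linear programs that bound the number of contacts in the 2D HP model. They showed that these programs never exceed the parity bound and have integrality gap at least $2-\epsilon$. We strengthen both statements. Suppose that the constraints describing a folding are replaced by their exact convex hull, and that we may branch arbitrarily on the positions of the $n$ residues into $2^{\delta n}$ subproblems. For every sufficiently long string, the resulting bound is still within $\epsilon n$ of the parity bound. For an explicit family with linearly many hydrophobic residues, the gap is still $2-\epsilon$, even if we also add every globally valid inequality supported in a lattice window of fixed size. Here $\delta>0$ depends on $\epsilon$ and on the window size. We also derive a linear-time upper bound from planarity. On our family it beats all these relaxations by a factor of $2-\epsilon$.

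## 1 Introduction

We study how well linear programming can bound the optimal energy in Dill's Hydrophobic-Hydrophilic (HP) model [6]. A protein in this model is a string $S\in\{0,1\}^n$ whose 1's are the hydrophobic residues. A *folding* lays the string on the square lattice as a self-avoiding walk. A *contact* is a pair of 1's that are neighbors in the lattice but not in the string. Computing the largest possible number of contacts, $\mathrm{OPT}(S)$, is NP-hard [4].

Call a 1 an *odd-1* or an *even-1* according to its index. Let $\mathcal O[S]$ and $\mathcal E[S]$ count the two kinds, and put $m=\min\{\mathcal O[S],\mathcal E[S]\}$. Every contact joins one of each kind, which gives the *parity bound* $\mathrm{OPT}(S)\le 2m+2$. The approximation guarantees of $1/4$ [10] and $1/3$ [12] are measured against this bound.

Carr, Hart and Newman [1] proposed to beat the parity bound by linear programming and to use the result in branch-and-bound. For their two strongest programs they proved

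$$\mathrm{LP}_3\le \mathrm{LP}_2\le 2m+2. \tag{1}$$

They observed strict improvement on several short strings. They also obtained an integrality gap of $2-\epsilon$ from a string of Newman [12], which has only $\Theta(\sqrt n)$ ones. This leaves open whether the programs ever improve substantially on the parity bound, and whether cutting planes and branching repair the gap.

Other integer programs for the problem appear in [2]. Valid inequalities for self-avoiding walks are studied in [7], and a different upper bound is given in [8]. Exponential lower bounds for branch-and-bound go back to Jeroslow [11], and are known for general disjunctions on several other problems [5]. We know of none for these programs.

We prove three results.

- For *every* sufficiently long string, the inequalities (1) are tight up to $\epsilon n$. This remains true with all valid inequalities on the position and backbone variables, and with $2^{\delta n}$ branches on those variables (Theorem 1).
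- The gap of $2-\epsilon$ survives the same cuts and branching, on strings with $m=\Omega(n)$. On these strings it also survives all globally valid inequalities, including those on the contact variables, that are supported in a lattice window of any fixed size (Theorem 2).
- A linear-time upper bound based on planarity is smaller than all these relaxations by a factor of $2-\epsilon$ on the same strings (Theorem 3).

We do not raise the constant 2 or change the known approximation guarantees. What we extend is the class of relaxations for which the gap holds.

**Overview** Section 2 defines the relaxations and states Theorems 1 and 2. Section 3 constructs foldings in which many pieces of the string move independently, so that branching cannot pin most of them down. Section 4 uses these foldings to prove Theorem 1. Section 5 gives the new upper bound, and Section 6 proves Theorem 2. The lemmas on balancing rows and on plane geometry are proved in the Appendix.

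## 2 Formulations And Relaxations

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and refer to indices of $S$ as *elements*. The *level* of a lattice point is the sum of its coordinates. As in [1], foldings place odd elements on odd levels and even elements on even levels.

To make the program finite, one element is assigned to a fixed point of the appropriate parity. Our results hold for any such choice. Let $\mathcal F$ be the set of foldings that respect this assignment. We call them *anchored*.

### 2.2 Variables And Constraints

We use the variables of [1].

- The position variable $x_{iv}$ indicates that element $i$ is at point $v$.
- The backbone variable $E^{\pm}_{ivw}$ indicates that $i$ is at $v$ and $i\pm1$ is at the adjacent point $w$. It is zero if $i\pm1\notin[n]$.
- The contact variable $h_{(iv)(jw)}=h_{(jw)(iv)}$ is defined when $i,j$ are 1's of opposite parity, $|i-j|>1$, and $v,w$ are adjacent.

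An *integer solution* consists of the vector $(x,E)$ of a folding and the indicator vector $h$ of a subset of its contacts.

The program $\mathrm{LP}_3$ maximizes the sum of the contact variables subject to $h\ge0$ and

$$E^-_{ivw}+E^+_{ivw}+\sum_j h_{(iv)(jw)}\le x_{iv}\qquad\text{for each element $i$ that is a 1, and all adjacent } v,w. \tag{2}$$

Its remaining constraints involve only $(x,E)$ and hold for every anchored folding. The program $\mathrm{LP}_2$ is an aggregated version, about which we need only (1).

### 2.3 Cuts And Branching

For nonempty $C\subseteq\mathcal F$, let $R(C)$ be the maximum of the same objective subject to $h\ge0$, constraints (2), and

$$(x,E)\in\operatorname{conv}(C).$$

Thus $R(C)$ includes every inequality in $(x,E)$ that holds on $C$, and $R(C)\le\mathrm{LP}_3$.

A variable is *located* in a set $Q$ if all lattice points in its index belong to $Q$. A *$\kappa$-local cut* is a linear inequality with two properties:

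- its variables are located in one $\kappa\times\kappa$ block of lattice points;
- it holds for every integer solution for $S$, anchored or not.

The elements it mentions may be arbitrarily far apart on the string. For example, (2) is a 2-local cut. Let $R_\kappa(C)$ be the value obtained by adding all $\kappa$-local cuts to the program for $R(C)$.

For $M\ge1$ define

$$B(S,M)=\min_{\mathcal C}\max_{C\in\mathcal C}R(C),\qquad B_\kappa(S,M)=\min_{\mathcal C}\max_{C\in\mathcal C}R_\kappa(C),$$

where $\mathcal C$ ranges over covers of $\mathcal F$ by at most $M$ nonempty subsets.

**Theorem 1** *For every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that every string of length $n\ge n_0$ satisfies*

$$2m-\epsilon n\le B(S,2^{\delta n})\le\mathrm{LP}_3\le\mathrm{LP}_2\le 2m+2.$$

**Theorem 2** *For every $\epsilon\in(0,1)$ and integer $\kappa\ge2$, there are $\delta>0$ and infinitely many explicit strings with $m\ge\delta n$ such that*

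$$\mathrm{OPT}(S)\le(1+\epsilon)m\qquad\text{and}\qquad B_\kappa(S,2^{\delta n})\ge(2-\epsilon)m.$$

To interpret these statements, consider a branch-and-bound tree for $\mathrm{LP}_3$ with $M$ leaves. Allow it to branch on arbitrary disjunctions in $(x,E)$. At each node, allow any inequality in $(x,E)$ that is valid for the foldings of that node. The leaves cover $\mathcal F$, so the upper bound certified by the tree is at least $B(S,M)$. If the tree also uses $\kappa$-local cuts, that bound is at least $B_\kappa(S,M)$. In particular, this covers the proposal in [1] to branch on the positions of the odd elements.

On the strings of Theorem 2, such a tree needs $2^{\Omega(n)}$ leaves to get within a factor smaller than $2-3\epsilon$ of the optimum. The order of the exponent is best possible, since $|\mathcal F|\le4^n$ and the cover by single foldings gives $\mathrm{OPT}(S)$.

## 3 A Family Of Foldings

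### 3.1 Rows And Tracks

A *guide* is a doubly infinite lattice path $\gamma(u)$, $u\in\mathbb Z$, that takes only east and north steps, with $\gamma(u)$ on level $u$. Its *tracks* are the translates

$$\gamma_z(u)=\gamma(u)+z(-1,1),\qquad z\in\mathbb Z.$$

The tracks partition the lattice. Put $d(u)=1$ if the step from level $u$ to level $u+1$ is east, and $d(u)=-1$ if it is north. Then

$$\gamma_z(u)\ \text{ is adjacent to }\ \gamma_{z+d(u)}(u+1). \tag{3}$$

A *row* of length $L$ is a map $\rho:[L]\to[n]$ of the form $\rho(u)=c+u$ (*forward*) or $\rho(u)=c-u$ (*backward*), where $c$ is even. A *layout* is a sequence of rows $\rho_1,\dots,\rho_t$ of the same length whose directions alternate and whose images are disjoint intervals in increasing order.

**Lemma 1** *For every layout and guide, there is a folding that places each $\rho_r(u)$ at $\gamma_r(u)$. No other element has its level in $[L]$, and every string edge between two levels in $[L]$ runs along a track. The same holds with $\gamma_{-r}$ in place of $\gamma_r$.*

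**Proof:** Let $c_r$ be the constant of $\rho_r$, and extend its formula to all integers.

Suppose $\rho_r$ is forward. Then $\rho_r(u)+1=\rho_{r+1}(u')$ exactly when $u+u'=c_{r+1}-c_r-1$. Write this odd number as $2a+1$. From $\rho_r(L)<\rho_{r+1}(L)$ we get $a\ge L$.

If $\rho_r$ is backward, the condition is $u+u'=c_r-c_{r+1}+1=2a+1$. Now $\rho_r(1)<\rho_{r+1}(1)$ gives $a\le0$.

In either case, (3) supplies an edge between the two neighboring tracks whose ends have levels $\{u,u'\}=\{a,a+1\}$. Let the string change tracks along that edge. Continue along the first and last tracks to the ends of the string. Each track is used once, so the walk is self-avoiding. $\square$

### 3.2 Independent Shifts

Let $\sigma$ be the guide with $\sigma(0)=(0,0)$ that steps east from levels $0,1\pmod4$ and north from levels $2,3\pmod4$.

Fix a layout and integers $W\ge2$ and $K\ge1$ with $K+4W\le L$. Put $N=\lfloor L/(K+4W)\rfloor$, and define the *segments*

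$$J_s=(s-1)(K+4W)+[K],\qquad s\in[N].$$

At most $4WN+K+4W$ levels of $[L]$ lie outside the segments.

For $b\in[W]^N$, choose a guide as follows. It agrees with $\sigma_{b_s}$ on $J_s$, with $\sigma_{b_1}$ before $J_1$, and with $\sigma_{b_N}$ after $J_N$. Between $J_s$ and $J_{s+1}$ it depends only on $b_s$ and $b_{s+1}$. This is possible because moving over by $e$ tracks in $4W$ steps requires the displacement $(2W-e,2W+e)$, and $|e|<W$.

Let $F^b$ be the folding from Lemma 1. Within $J_s$, row $r$ lies on the track $\sigma_{r+b_s}$.

The string turns only where the guide has the same steps as $\sigma$. So the level and track number of each element are independent of $b$, and its position depends on at most two coordinates of $b$. Freeze the coordinates that affect the anchored element. One parity-preserving translation then puts all the remaining $F^b$ in $\mathcal F$. The family of local cuts is invariant under this translation, so we suppress it.

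Given a distribution on $b$, let $\pi_s$ be the distribution of $b_s$. Put $\theta=1/W-1/W^2$. Call $J_s$ *good* if

$$\theta\le\pi_s(z)\le 2/W\qquad\text{for all }z\in[W].$$

**Lemma 2** *Every cover of $\mathcal F$ by at most $2^{\delta n}$ sets has a member $C$ and a distribution on $\{b:F^b\in C\}$ for which all but $\delta W^4n+2$ segments are good.*

**Proof:** This is a standard entropy argument; see [3] for the two inequalities used. Some $C$ contains $F^b$ for at least a $2^{-\delta n}$ fraction of the allowed vectors $b$. Take the uniform distribution on those vectors. By subadditivity of entropy, the relative entropies of the unfrozen $\pi_s$ from the uniform distribution sum to at most $\delta n\ln2$.

If $J_s$ is not good, then $\pi_s$ has total variation distance more than $W^{-2}$ from uniform. By Pinsker's inequality, its relative entropy is at least $2W^{-4}$. At most two coordinates are frozen, and the claim follows. $\square$

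In both theorems, $(x,E)$ will be the average of the $F^b$ under this distribution, so $(x,E)\in\operatorname{conv}(C)$. We will take $W\ge t+2$ and use the set of tracks $Z=\{t+2,\dots,W\}$, which has two properties.

**(P1)** In a good segment, each row lies on each of $\sigma_{z-1},\sigma_z,\sigma_{z+1}$ with probability at least $\theta$, for every $z\in Z$.

**(P2)** $\theta|Z|\ge1-(t+2)/W$.

## 4 The Value Of The Relaxation On Every String

Mark $m$ odd-1's and $m$ even-1's. For a layout, let $a(u)$ be the number of rows $r$ for which $\rho_r(u)$ is marked. Lemma 3, proved in the Appendix, says that a bounded number of rows is enough to balance adjacent levels.

**Lemma 3** *For every $\eta\in(0,1)$ there is $T$ such that every sufficiently long string has a layout with $1/\eta\le t\le T$ and*

$$\sum_{u=1}^{L-1}\min\{a(u),a(u+1)\}\ge2m-\eta n.$$

**Proof of Theorem 1:** Only the first inequality needs proof. Assume $\epsilon<1$, put $\eta=\epsilon/6$, and take the layout of Lemma 3. Set

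$$W=\lceil(T+2)/\eta\rceil,\qquad K=\lceil(4W+1)/\eta\rceil,\qquad\delta=\eta/(TKW^4).$$

We may assume $2m>\epsilon n$. Lemma 3 then gives $TL\ge5\eta n$, so $L\ge K+4W$ for large $n$. Given a cover by at most $2^{\delta n}$ sets, take $C$ and $(x,E)$ from Lemma 2.

Whenever $u$ and $u+1$ lie in the same good segment, match marked elements on level $u$ with marked elements on level $u+1$, never pairing two from the same row. There is such a matching of size at least $\min\{a(u),a(u+1)\}-1$. Indeed, two sets of rows of the same size at least two admit a bijection without fixed points. By Lemma 1, matched elements are not consecutive on the string.

For each matched pair $i,j$, with $i$ on level $u$, and each $z\in Z$, set

$$h_{(iv)(jw)}=\theta,\qquad\text{where }v=\sigma_z(u),\quad w=\sigma_{z+d(u)}(u+1).$$

Set all other contact variables to zero.

The edge $vw$ joins different tracks, so its backbone variables vanish. Each of $i,j$ has just one partner on the other's level, and (P1) gives $x_{iv},x_{jw}\ge\theta$. Hence (2) holds. By (P2), each pair contributes at least $1-\eta$ to the objective.

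It remains to count the pairs. Losing one pair per level costs at most $L\le n/t\le\eta n$. The number of $u\in[L-1]$ for which we formed no matching is at most

$$(4W+1)N+\delta KW^4n+O(1).$$

Each costs at most $t$ pairs. Since $tN\le n/K$, together they cost at most $2\eta n+O(1)$.

There are therefore at least $2m-4\eta n-O(1)$ pairs, and at most $n$. So $R(C)\ge2m-5\eta n-O(1)\ge2m-\epsilon n$ for large $n$. $\square$

## 5 An Upper Bound From Planarity

Newman's example [12] sets 1's at spacing two against 1's at spacing four, and uses long runs of 0's that cannot be enclosed. We borrow both ideas, and Lemma 4 is a version of her estimate. Her runs have length quadratic in the total number of 1's. Lemma 5 allows runs of constant length, which is what makes the exponent in Theorem 2 linear in $n$.

Fix integers $k,\ell\ge1$ and $G\ge16(k+\ell+1)^2$. An *island* is a substring $0^G(10)^k0^G$ whose 1's are odd. Different islands may share 0's. An even-1 is *plain* if it is not an end of $S$ and no other even-1 is at distance two from it on the string.

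Direct a folding from element 1 to element $n$. Each contact of a 1 in an island then lies on the left or on the right of the walk at that 1. Let

- $I$ be the number of islands;
- $\lambda$ be the least number of intervals, each of at most $\ell$ elements, that cover the even-1's;
- $\chi$ be the number of even-1's that are not plain.

The next two lemmas are proved in the Appendix.

**Lemma 4** *In any folding, an island has at most $k+18\sqrt k$ contacts with plain even-1's on each side.*

**Lemma 5** *In any folding, at most $3\lambda$ islands have contacts on both sides.*

**Theorem 3** *For every string $S$ and all $k,\ell,G$ as above,*

$$\mathrm{OPT}(S)\le2\,\mathcal O[S]+2-I\,(k-18\sqrt k)+3k\lambda+3\chi. \tag{4}$$

*For given $k,\ell,G$, the right side can be computed in linear time.*

**Proof:** At most $3\chi$ contacts involve even-1's that are not plain. Count the other contacts at their odd ends. The odd-1's outside islands have at most $2(\mathcal O[S]-kI)+2$. An island with contacts on at most one side has at most $k+18\sqrt k$. Every island has at most $2k$, so by Lemma 5 the two-sided islands add at most $3k\lambda$ beyond this allowance. Summing gives (4).

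A scan of the string finds $I$ and $\chi$, and a greedy scan finds $\lambda$. $\square$

## 6 Integrality Gaps

We now prove Theorem 2.

### 6.1 The Strings

Choose an even $k\ge\max\{40\kappa/\epsilon,(60/\epsilon)^2\}$ and put $\ell=k^2$. Choose an integer $q$ such that $G=2k(q-1)\ge16(k+\ell+1)^2$. For a large integer $I$, let

$$Y=(0100)^{kI/2},\qquad X=\big(0^G(10)^k\big)^I\,0^G,\qquad S=YXY.$$

The 1's of $X$ are odd, and those of both copies of $Y$ are even. Thus $\mathcal O[S]=\mathcal E[S]=m=kI$ and $n=(2q+4)m+G$.

There are $I$ islands, $\chi=0$, and $\lambda\le4m/\ell+2$. For large $I$, the bound (4) is therefore at most

$$m\left(1+\frac{18}{\sqrt k}+\frac{12}{k}\right)+6k+2\le(1+\epsilon)m.$$

### 6.2 The Layout

Cut each copy of $Y$ into two parts of length $m$. Cut the first $2qm$ elements of $X$ into $2q$ parts of length $m$. In each of these $t=2q+4$ parts take a row of length $L=m-2kq$, alternating the directions.

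There is room to prescribe the constant $c$ of each row to be any even residue modulo $2kq$. This modulus is the period of $X$ and is divisible by four. We choose the residues as follows.

- Both rows of the first $Y$ have their 1's on the levels $2\pmod4$.
- Both rows of the second $Y$ have their 1's on the levels $0\pmod4$.
- For each $j\in\{0,\dots,q-1\}$, one forward row and one backward row of $X$ have their 1's on the levels $2kj+1,2kj+3,\dots,2kj+2k-1\pmod{2kq}$.

Call a set of levels $2kj+[2k]$, $j\in\mathbb Z$, a *band*. For each band and each direction, our choice assigns one row of $X$ with that direction which has a 1 on every odd level of the band within $[L]$. Group it with the row of the opposite direction from each copy of $Y$, and call these three rows a *triple*. Each band has two triples, and they share no row.

A triple is itself a layout. By Lemma 1, for every $z$ there is a folding of $S$, not necessarily anchored, that puts its three rows on $\sigma_{z+1},\sigma_z,\sigma_{z-1}$, in string order. Call this the *sandwich* of the triple at $z$.

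By (3), a point of $\sigma_z$ on an odd level has a neighbor in $\sigma_{z+1}$ on a level $2\pmod4$, and a neighbor in $\sigma_{z-1}$ on a level $0\pmod4$. So in a sandwich, every 1 of the middle row on levels $2,\dots,L-1$ has two contacts.

### 6.3 The Fractional Solution

Choose integers

$$W\ge\max\{4\kappa t,\ 4(t+2)/\epsilon\},\qquad K\ge160(\kappa+W)/\epsilon.$$

Choose $\delta>0$, independent of $I$, so that $\delta KW^4n\le\epsilon m/40$. This also gives $m\ge\delta n$. Given a cover by at most $2^{\delta n}$ sets, take $C$ and $(x,E)$ from Lemma 2.

Call a level $u$ *deep* if $u-2\kappa,\dots,u+2\kappa$ all lie in one band and in one good segment. For each deep odd level $u$, each of the two triples of its band, and each $z\in Z$, consider the sandwich of that triple at $z$. Give value $\theta$ to the variables for the two contacts of the middle row's 1 on level $u$. These variables are all distinct. Set the other contact variables to zero.

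Band boundaries exclude at most $\kappa m/k+O(1)$ odd levels. Segment boundaries and the levels outside segments exclude at most $4(\kappa+W)m/K+O(1)$. Segments that are not good exclude at most $\delta KW^4n+O(1)$. For large $I$, at least $m/2-\epsilon m/10$ odd levels are therefore deep. By (P2), the objective is at least

$$4\left(\frac m2-\frac{\epsilon m}{10}\right)\left(1-\frac\epsilon4\right)\ge(2-\epsilon)m.$$

### 6.4 The Local Cuts

It remains to check every $\kappa$-local cut, and these include (2). Fix a $\kappa\times\kappa$ block $Q$, and restrict all vectors to the variables located in $Q$. We show that our solution restricts to a convex combination of restricted integer solutions.

If no positive contact variable is located in $Q$, use the foldings $F^b$ with $h=0$.

Otherwise $Q$ meets a deep level. All levels of $Q$ then lie in one band and in one good segment $J_s$. Let $P_{r,z}$ be the restriction of the integer solution with $h=0$ that lays the whole string along $\sigma_z$, with $\rho_r(u)$ at $\sigma_z(u)$. By Lemma 1, the restriction of $(x,E,0)$ is

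$$\sum_{r=1}^t\sum_z\pi_s(z-r)\,P_{r,z}. \tag{5}$$

Discard the terms with $P_{r,z}=0$. On $\sigma_z$, the second coordinate minus the first lies in $[2z-2,2z]$, so at most $\kappa+1\le2\kappa$ tracks meet $Q$. The remaining coefficients thus sum to at most $t\cdot2\kappa\cdot2/W\le1$.

Now take each triple $(r_1,r_2,r_3)$ of the band and each $z\in Z$. The $(x,E)$ part of its sandwich restricts to that of

$$P_{r_1,z+1}+P_{r_2,z}+P_{r_3,z-1}.$$

If this vector is nonzero, subtract $\theta$ from the coefficients of its nonzero terms in (5). In exchange, add the sandwich with coefficient $\theta$, selecting the contacts of its middle row on the deep levels of this band.

The two triples share no row, so no coefficient is reduced twice. By (P1), all coefficients stay nonnegative. Their sum does not increase, the $(x,E)$ part is unchanged, and the $h$ part becomes exactly the restriction of our solution. Give any remaining weight to a folding that avoids $Q$.

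This is the required convex combination. Hence $R_\kappa(C)\ge(2-\epsilon)m$, which proves Theorem 2. $\square$

## 7 Discussion

The programs of [1] credit a contact whenever an odd-1 and an even-1 could each occupy one end of a free edge, even if they never do so together. Theorem 1 shows that a perfect description of the self-avoiding walks does not remove this weakness. Theorem 2 shows that requiring joint consistency in every window of fixed size does not remove it either. In its strings the obstruction lies at a scale larger than the window, where bound (4) detects it.

A limited amount of branching on contact variables is also covered. Suppose a tree as in Section 2.3 branches on single contact variables at most $D$ times along each path. Route each folding to a leaf using $h=0$. That leaf fixes at most $D$ contact variables, all to zero. Zeroing them costs at most $D$. It also preserves (2) and all local cuts, since it maps integer solutions to integer solutions. Both lower bounds therefore persist with an additive loss of $D$.

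Our results are asymptotic and $\delta$ is very small, so they are consistent with the experiments on short strings in [1]. They do not cover unrestricted branching on contact variables, node-specific cuts on those variables, or extensions by new variables such as the six-index variables of [1]. Whether the gap of $\mathrm{LP}_3$ is asymptotically exactly 2 remains open.

## References

[1] R. Carr, W. E. Hart and A. Newman, "Bounding A Protein's Free Energy In Lattice Models Via Linear Programming", manuscript (2004).

[2] V. Chandru, M. R. Rao and G. Swaminathan, "Protein Folding on Lattices: An Integer Programming Approach", *Working Paper 199, Indian Institute of Management Bangalore* (2002).

[3] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley (2006).

[4] P. Crescenzi, D. Goldman, C. Papadimitriou, A. Piccolboni and M. Yannakakis, "On the Complexity of Protein Folding", *Proceedings of RECOMB* (1998).

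[5] S. S. Dey, Y. Dubey and M. Molinaro, "Lower Bounds on the Size of General Branch-and-Bound Trees", arXiv:2103.09807 (2021).

[6] K. A. Dill, "Theory for the Folding and Stability of Globular Proteins", *Biochemistry* (1985) Vol. 24:1501.

[7] A. Dittel, A. Fügenschuh and A. Martin, "Polyhedral Aspects of Self-Avoiding Walks", *ZIB-Report 11-11* (2011).

[8] E. Giaquinta and L. Pozzi, "An Effective Exact Algorithm and a New Upper Bound for the Number of Contacts in the Hydrophobic-Polar 2D-Lattice Model", *USI Technical Report 2012/02* (2012).

[9] J. M. Hammersley and D. J. A. Welsh, "Further Results on the Rate of Convergence to the Connective Constant of the Hypercubical Lattice", *Quarterly Journal of Mathematics* (1962) Vol. 13:108-110.

[10] W. E. Hart and S. Istrail, "Fast Protein Folding in the Hydrophobic-Hydrophilic Model within Three-Eighths of Optimal", *Journal of Computational Biology* (1996) Vol. 3(1):53-96.

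[11] R. G. Jeroslow, "Trivial Integer Programs Unsolvable by Branch-and-Bound", *Mathematical Programming* (1974) Vol. 6:105-109.

[12] A. Newman, "A New Algorithm for Protein Folding in the HP Model", *Proceedings of SODA* (2002), 876-884.

## 8 Appendix

**Proof of Lemma 3:** Let $f(i)$ be $1$ on marked odd-1's, $-1$ on marked even-1's, and $0$ elsewhere. Then $\sum_i f(i)=0$. Put $p=\lceil7/\eta\rceil$, and let $n'$ be the largest multiple of $2p^{2(p^2+1)}$ not exceeding $n$. Constants in $O(1)$ depend only on $p$.

For $1\le j\le p^2+1$, partition $[n']$ into $p^{2j}$ equal intervals, and let $f_j$ replace $f$ by its average on each interval. The differences $f_{j+1}-f_j$ are orthogonal, and their squared norms sum to at most $n$. By Cauchy–Schwarz, some $j\in[p^2]$ satisfies

$$\sum_{i\le n'}|f_{j+1}(i)-f_j(i)|\le n/p. \tag{6}$$

Take $t=p^{2j}$, so that $p^2\le t\le T:=p^{2p^2}$. The intervals of the $j$th partition, which we call *parts*, have length $P=n'/t$. Put $D=P/p$ and $L=P-D$. Both $P$ and $D$ are even, and the intervals of the next partition have length $D/p$.

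Choose independent uniform shifts $s_r\in\{0,2,\dots,D-2\}$, and define

$$\rho_r(u)=\begin{cases}(r-1)P+s_r+u,&r\text{ odd},\\ rP-s_r-u,&r\text{ even}.\end{cases}$$

Row $r$ lies inside part $r$, so this is a layout. For $u<L$, put

$$g(u)=\sum_{r=1}^t\big(f(\rho_r(u))+f(\rho_r(u+1))\big).$$

Then $|g(u)|=|a(u)-a(u+1)|$. The $t$ summands are independent and lie in $[-1,1]$, so $\mathbb E|g(u)-\mathbb Eg(u)|\le\sqrt t$.

As $s_r$ varies, the pairs $\{\rho_r(u),\rho_r(u+1)\}$ tile an interval $A_{r,u}$ of $D$ elements in part $r$. The expectation of summand $r$ is twice the average of $f$ on $A_{r,u}$. This average differs from that of $f_{j+1}$ by at most $4/p$, because at most two intervals of the finer partition are met only in part. The averages of $f$ over the $t$ parts have a sum of absolute value at most $(n-n')/P$. Therefore

$$|\mathbb Eg(u)|\le\frac{2(n-n')}{P}+\frac{8t}{p}+\frac2D\sum_r\sum_{i\in A_{r,u}}|f_{j+1}(i)-f_j(i)|.$$

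Each element belongs to at most $D$ of the intervals $A_{r,u}$. Sum over $u$, using (6) and $L\sqrt t\le n/p$. This gives

$$\mathbb E\sum_{u<L}|g(u)|\le11n/p+O(1).$$

Fix shifts for which the sum is at most its expectation. The rows omit at most $n/p+O(1)$ elements, so

$$\sum_{u<L}\min\{a(u),a(u+1)\}\ge\sum_{u\le L}a(u)-t-\frac12\sum_{u<L}|g(u)|\ge2m-\frac{13n}{2p}-O(1).$$

This is at least $2m-\eta n$ for large $n$. $\square$

**Proof of Lemma 4:** By reflection it suffices to treat the left side. Write the central substring $0(10)^k$ of the island as $p_0,o_1,p_1,\dots,o_k,p_k$, and identify elements with their positions. Let $\tau$ be $1$, $0$ or $-1$ at an element where the walk turns right, goes straight or turns left, respectively.

The element $o_c$ has $1+\tau(o_c)$ lattice neighbors on its left that are not its string neighbors. Call these its *slots*. A slot is *empty* unless it holds a plain even-1. Let $\nu$ be the number of empty slots, counted separately for each $o_c$. The number of contacts to be bounded is

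$$k+\sum_{c=1}^k\tau(o_c)-\nu. \tag{7}$$

Note that no $o_c$ is a string neighbor of an even-1.

*Claim.* Suppose $1\le a<b\le k-1$, the walk turns left at $p_a$ and $p_b$, and it goes straight at every $p_c$ between them. Then one of $o_{a+1},\dots,o_b$ has an empty slot.

Suppose not. Put $w_a=o_a$. For $a<c\le b$, let $w_c$ be the point immediately to the left of $p_c$, as seen on arriving at $p_c$. For $a\le c<b$, the point $w_c$ is then immediately to the left of $p_c$ as seen on leaving it. Also $w_b=o_{b+1}$.

We prove the following by induction on $c$.

$(*)$ Either $w_c=o_a$, or $w_c$ is a string neighbor of a plain even-1 that is not adjacent to any $o_{c'}$ with $c'>c$.

This holds for $c=a$. For the inductive step, rotate and translate so that $p_{c-1}=(-1,0)$, $o_c=(0,0)$ and $w_{c-1}=(-1,1)$. If the walk turns left at $o_c$, then $w_c=w_{c-1}$ and $(*)$ persists.

Otherwise $(0,1)$ is a slot, and it holds a plain even-1 $e$. The point $w_{c-1}$ is not a string neighbor of $e$. This is clear if $w_{c-1}=o_a$. In the other case, the even-1 supplied by $(*)$ is not adjacent to $o_c$ and so differs from $e$, and two plain even-1's cannot share a string neighbor. Hence the string neighbors of $e$ are $(0,2)$ and $(1,1)$. None of the four lattice neighbors of $e$ is an $o_{c'}$ with $c'>c$.

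If the walk goes straight at $o_c$, then $w_c=(1,1)$ and $(*)$ holds. If it turns right, the second slot $(1,0)$ holds another plain even-1 $e'$. This element cannot share the string neighbor $(1,1)$ with $e$, so its string neighbors are $(2,0)$ and $(1,-1)=w_c$. None of its four lattice neighbors is a later $o_{c'}$, so $(*)$ holds again.

For $c=b$, statement $(*)$ contradicts $w_b=o_{b+1}$. This proves the claim.

Between any two successive left turns among $p_1,\dots,p_{k-1}$, there is thus either a right turn at some $p_c$ or an empty slot. Hence $-\sum_{c=1}^{k-1}\tau(p_c)\le\nu+1$. It follows that (7) is at most $k+1+\Theta$, where $\Theta$ is the sum of $\tau$ over the interior vertices of the $2k$-step walk from $p_0$ to $p_k$.

We bound $\Theta$ using the decomposition of Hammersley and Welsh [9]. Split this walk at a leftmost vertex, and read each half starting from that vertex. Cut the half at its last rightmost vertex, then at the last leftmost vertex of the remainder, and continue alternately. From the second piece on, the widths are positive and strictly decreasing, and they sum to at most $2k$. So each half has at most $1+2\sqrt k$ pieces.

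The ends of each piece lie on the two vertical lines that bound it. Adding horizontal rays in opposite directions extends it to a simple infinite path, whose total turning is zero. The interior turns of the piece therefore sum to at most 2 in absolute value. Adding the turns at the cut vertices gives $|\Theta|\le3(2+4\sqrt k)-1$. So (7) is at most $k+6+12\sqrt k\le k+18\sqrt k$. $\square$

**Proof of Lemma 5:** Cover the even-1's by $\lambda$ disjoint intervals of at most $\ell$ elements, each beginning and ending with an even-1. An island contains no even-1 and has more than $\ell$ elements, so it is disjoint from all these intervals.

For each two-sided island, choose a left contact $(i,j)$ and a right contact $(i',j')$, where $i,i'$ belong to the island. Form the lattice path that goes from $j$ to $i$, along the string to $i'$, and then to $j'$. These paths have disjoint interiors, which avoid the covering intervals. Contract each interval to a vertex and regard each path as an edge. We obtain a planar multigraph with $\lambda$ vertices and one edge for each two-sided island. It suffices to show that this multigraph is simple, since it then has at most $3\lambda$ edges.

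Suppose the edge of an island $A$ is a loop or has a parallel edge. Then its elements $j,j'$ are joined by a lattice path $\Pi$ that uses at most two covering intervals and at most $2k-1$ elements lying from the first to the last 1 of another island. Thus $\Pi$ has at most $2\ell+2k$ points and avoids $A$.

Let $Q$ be the closed axis-parallel square centered at the position of $i$, with half-side $2(k+\ell)+1$. Both $\Pi$ and the central substring $0(10)^k$ of $A$ lie in its interior. That interior contains $(4k+4\ell+1)^2<G$ lattice points, so each of the two runs of 0's in $A$ reaches the boundary of $Q$.

Follow $A$ from $i$ in both directions until it first meets the boundary. The resulting simple arc divides the interior of $Q$ into a left and a right component. The two chosen contact edges meet the arc only at $i$ and $i'$, so $j$ and $j'$ lie in different components. But $\Pi$ joins them inside $Q$ without meeting the arc, a contradiction. $\square$
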